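# Uniform R/X Ratios and the Limits of Compositional Dissipativity for Orbital Stability of Power Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a power network can be proved stable by adding up local dissipation inequalities, if its devices use neither a common clock nor communication. The devices may have any order and may be tuned to a bounded neighborhood, provided that they support the voltage and their static response is continuous at zero line flow. The supply rates may be any quadratic forms determined by the frequency and by the data within a fixed distance. First, we show that, for a finite set of dynamic R–L line types, suitable devices admit such a certificate on all lightly loaded networks of degree at most six if and only if all lines have the same R/X ratio. Otherwise, certificates of every radius fail on a common band around the synchronous frequency. Second, we obtain a size-independent test near that frequency by weighting the inequalities with marginal loss factors. It proves that lightly loaded radial networks of bounded degree, with a nearly identical synchronous generator and impedance load at each bus, are orbitally stable without added feedback under explicit damping and load-angle conditions. Some of these stable families have no compositional certificate.

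## I. Introduction

This paper aims to determine how far dissipativity can go in certifying the synchronous orbit of a power network one component at a time. Ref. [1] shows that a synchronous generator (SG) that exports power is not shifted passive. It then proposes a weaker supply rate and, under an additional network-wide inequality, proves orbital stability with dynamic resistive lines. That proof needs a feedback that broadcasts one rotor angle to all machines. This leaves a basic question open. Could a better supply rate, or a better local controller, remove the need for a shared angle?

One group of studies obtains positive results without communication by assuming a common R/X ratio. It includes virtual oscillator control with line dynamics [2] and the decentralized conditions of [3], [4]. Whether the assumption is only a convenience has remained unclear.

A second group allows unequal ratios and enlarges the class of supply rates. The multipliers of [5] cover a range of ratios, with the dependence on the operating point left for further research. Ref. [6] gives phase conditions for each node and line. The framework of [7] unifies many such tests, yet its case study needs a centralized calculation at low frequencies. Its authors suggest that this is inherent in networks without a stiff voltage source.

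The known obstructions concern particular tests. They include the failure of passivity [1], [8] and of sectoriality [6], [9] at low frequencies, and the absence of a general energy function for lossy swing equations [10]. To our knowledge, none covers all supply rates and all local controllers together.

As the first result, we prove that the common ratio is necessary and sufficient (Proposition 2). The statement concerns clock-free, voltage-supporting devices, tuned locally and continuously, on all lightly loaded networks with a finite set of line types and a degree bound of six or more. If two ratios occur, every locally determined quadratic certificate fails throughout a band around the synchronous frequency. The band does not shrink when the certificate uses larger neighborhoods. In this setting, the suggestion of [7] is therefore correct exactly when the ratios differ.

As the second result, we show that marginal loss factors supply the missing information. They yield a low-frequency test that is uniform in the network size (Proposition 3). With it, we prove orbital stability for the SG model of [1] without rotor-angle feedback (Proposition 4). This applies to lightly loaded radial networks of bounded degree, with a nearly identical SG and impedance load at each bus, under explicit damping and load-angle conditions. The machine tabulated in [1] then gives a family of stable networks with no compositional certificate (Corollary 1).

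The mechanism is that power flow gives slow phase waves a preferred direction of travel. By rotational symmetry, such a wave enters both branches of a fork with almost its full amplitude, so its squared norm nearly doubles at each fork. We make this precise by counting characteristic roots, as is done for pseudospectra of Toeplitz matrices [11]. Amplification by asymmetric coupling is also known for vehicle platoons [12]. Weighting by a left null vector is borrowed from directed consensus [13], and local stability conditions for lossy swing equations with static lines go back to [14].

Section II defines the model and the certificates. Section III proves the first result and Section IV the second. Section V gives examples, and Section VI concludes.

## II. Problem Setup

### A. Notation

The symbol $(\cdot)^*$ denotes the conjugate transpose, $\operatorname{He}\mathbf M=(\mathbf M+\mathbf M^*)/2$, and $\sigma_{\min}$ is the smallest singular value. Norms are Euclidean. The unit vectors of $\mathbb R^2$ are $\mathbf e_1,\mathbf e_2$. For $c\in\mathbb C$, $[c]$ is the real $2\times2$ matrix of multiplication by $c$.

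We write $l\sim k$ for adjacent buses and $B_r(k)$ for the buses within $r$ lines of $k$. The constants implied by $\lesssim$ and $O(\cdot)$ never depend on the number of buses.

### B. Networks of Clock-Free Devices

A network is a finite connected simple graph. The line $e=kl$ obeys

$$L_e\dot I_{kl}=-R_eI_{kl}+V_k-V_l,\qquad R_e,L_e>0,$$

where voltages and currents are complex space vectors. The pair $(R_e,L_e)$ is its *type*. Everything else at a bus, including controllers, shunts and loads, forms one *device*.

Each network comes with a synchronous steady state $V_k=\bar V_ke^{j\bar\omega t}$, where $\bar V_k\ne0$ and $\bar\omega>0$ is fixed throughout. Put

$$Z_e=R_e+j\bar\omega L_e,\qquad \bar S_{kl}=\bar V_k^*(\bar V_k-\bar V_l)/Z_e .$$

The *loading* is at most $\varepsilon$ if $\big||\bar V_k|-1\big|\le\varepsilon$ at all buses and $|\bar V_l/\bar V_k-1|\le\varepsilon$ for all $l\sim k$. Light loading limits the line flows, but not the local generation and demand.

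Write $V_k=\bar V_k\exp(j\bar\omega t+\rho_k+j\phi_k)$ and $\mathbf x_k=(\rho_k,\phi_k)^{\mathsf T}$. We linearize and take Laplace transforms, so $s=0$ corresponds to the synchronous frequency. The real and imaginary parts of $V_k^*I_{kl}$ vary by

$$\mathbf g_{kl}=(sL_e\mathbf I+[Z_e])^{-1}\big(|\bar V_k|^2\mathbf x_k-[\bar V_k^*\bar V_l]\mathbf x_l\big)+[\bar S_{kl}]\operatorname{diag}(1,-1)\mathbf x_k. \tag{1}$$

For $s=0$ and real perturbations, this is the complex number

$$Z_e^{-1}\Big(2|\bar V_k|^2\rho_k-\bar V_k^*\bar V_l\big(\rho_k+\rho_l+j(\phi_l-\phi_k)\big)\Big). \tag{2}$$

Let $I_k$ be the current drawn by device $k$, and let $\mathbf T_k(s)\mathbf x_k$ be the variation of $V_k^*I_k$. Kirchhoff's current law becomes $\mathbf A(s)\mathbf x=0$, where

$$(\mathbf A(s)\mathbf x)_k=\mathbf T_k(s)\mathbf x_k+\sum_{l\sim k}\mathbf g_{kl}.$$

**Definition 1.** A device is *clock-free* if $\mathbf T_k$ is real-rational, has no pole at zero, and satisfies $\mathbf T_k(0)\mathbf e_2=0$. Its *voltage sensitivity* $\gamma_k\in\mathbb C$ is defined by $\mathbf T_k(0)\mathbf e_1=(\operatorname{Re}\gamma_k,\operatorname{Im}\gamma_k)^{\mathsf T}$.

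Thus a constant phase shift at the terminal leaves the steady power unchanged. This holds for any smooth finite-dimensional device with rotation-invariant equations that is exponentially stable on an infinite bus.

### C. Compositional Certificates

The *data* of $B_r(k)$ are its graph rooted at $k$, its line types, its devices and its phasors $\bar V_l$. A *local solution* is a vector $(\mathbf x_l)_{l\in B_r(k)}$ with $(\mathbf A(s)\mathbf x)_l=0$ for all $l\in B_{r-1}(k)$.

**Definition 2.** A family of networks has a *compositional certificate* of radius $r\ge1$ at $s$ if each bus is assigned a Hermitian form $Q_k$ in $(\mathbf x_l)_{l\in B_r(k)}$, determined by $s$ and the data of $B_r(k)$, such that:

- **(C1)** $Q_k\ge0$ on local solutions, with strict inequality when $\mathbf x_k\ne0$.
- **(C2)** $\sum_kQ_k(\mathbf x)\le0$ for every network in the family and every $\mathbf x$.

The certificate is *neutral* if $\sum_kQ_k\equiv0$.

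A certificate shows that $\mathbf A(s)$ is nonsingular.

**Remark 1.** At a given $s$, all port variables are linear in $\mathbf x$. Hence $Q_k$ can represent any quadratic supply rate, with any dynamic multiplier or change of port variables. Condition (C1) is strict dissipativity of a device or of an extended subsystem, and (C2) is the matching property of the interconnection. No regularity in $s$ is required, and (C2) may be verified centrally. Multipliers that are tuned to the whole network are not covered.

**Lemma 1.** Suppose that a family has bounded degree and finitely many distinct data of radius $r$. If it has a certificate of radius $r$ at $s$, then $\sigma_{\min}(\mathbf A(s))$ is bounded away from zero over the family.

*Proof.* Let $B=B_r(k)$, and let $\hat{\mathbf x}$ be the orthogonal projection of $\mathbf x_B$ onto the local solutions. Since there are finitely many data, we have $\|\mathbf x_B-\hat{\mathbf x}\|\lesssim\|(\mathbf A\mathbf x)_B\|$, and (C1) gives $\|\hat{\mathbf x}_k\|^2\le c_1Q_k(\hat{\mathbf x})$ with a common constant $c_1$. Replacing $\hat{\mathbf x}$ by $\mathbf x_B$ yields

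$$\|\mathbf x_k\|^2\le c_1Q_k(\mathbf x)+c_2\|\mathbf x_B\|\,\|(\mathbf A\mathbf x)_B\|.$$

Each bus lies in boundedly many balls. Summing over $k$ and using (C2) gives $\|\mathbf x\|^2\lesssim\|\mathbf x\|\,\|\mathbf A\mathbf x\|$. ∎

## III. Limits of Compositional Dissipativity

### A. Amplification in Branching Networks

Fix a line type with impedance $Z$, an angle $\alpha$, and integers $m,n\ge1$. A *layered network* has layers $i=0,\dots,nm$ with the following properties.

- Each bus in layer $i\ge1$ has one line to layer $i-1$.
- Each bus in layer $i<nm$ has $d_i$ lines to layer $i+1$, where $d_i=2$ if $m$ divides $i$ and $d_i=1$ otherwise.
- These lines have the fixed type. Any other line joins two buses of one layer.
- The phasor in layer $i$ is $e^{ji\alpha}$.

With one bus in layer $0$ and no other lines, this is a tree $\mathcal T_n$. It has degree at most three and $N=1+m(2^{n+1}-2)$ buses.

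**Assumption 1.** There is an integer $r_0\ge0$ such that, for $m>2r_0+1$, each device depends only on $\alpha$ and on the position of its layer. A position is either an offset of size at most $r_0$ from the first layer, from the last layer, or from an interior multiple of $m$, or else it is *plain*. All devices are clock-free, and their sensitivities tend to a common limit $\gamma$ as $\alpha\to0$.

**Proposition 1 (Unbounded gain on a band).** Let Assumption 1 hold, with $\operatorname{Re}(\gamma Z)>0$ and $\operatorname{Im}(\gamma Z)\ne0$. Take any sufficiently small $\alpha$ with $\alpha\operatorname{Im}(\gamma Z)<0$, and then any sufficiently large $m$. For every $\vartheta\in(0,\frac12)$ there is $\nu>0$ such that, for each complex $s$ with $|s|\le\nu$,

$$\sigma_{\min}(\mathbf A(s))\lesssim2^{-\vartheta n}\quad\text{for all }n\ge2 .$$

*Proof.* We use perturbations that are constant on each layer, and we index them by layers. By (1), lines within a layer contribute nothing. The equation of an interior layer $i$ defines a linear map

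$$\mathbf z_i=(\mathbf x_{i-1},\mathbf x_i)\mapsto\mathbf z_{i+1}$$

on $\mathbb C^4$. Near $s=0$, this map is invertible and continuous in $s$.

*Step 1 (Static modes of a plain layer).* Put $u_i=\phi_i-\phi_{i-1}$, $\gamma_iZ=p+jq$ and $d=d_i$. By (2), the layer equation at $s=0$ is

$$(p+jq+2d+2)\rho_i=de^{j\alpha}(\rho_i+\rho_{i+1}+ju_{i+1})+e^{-j\alpha}(\rho_i+\rho_{i-1}-ju_i). \tag{3}$$

The map therefore fixes the rotation $(\mathbf e_2,\mathbf e_2)$. On the quotient by this vector, it acts as a real invertible $3\times3$ matrix on $(\rho_{i-1},\rho_i,u_i)$.

Substitute $(\rho_i,u_i)=z^i(\rho,u)$ into the real and imaginary parts of (3):

$$\Big(p+2d+2-\tfrac{(z+1)(dz+1)}{z}\cos\alpha\Big)\rho+(dz+1)\sin\alpha\;u=0,$$

$$\Big(q-\tfrac{(z+1)(dz-1)}{z}\sin\alpha\Big)\rho-(dz-1)\cos\alpha\;u=0.$$

The eigenvalues of the quotient matrix are thus the roots of

$$(dz-1)\Big((p+2d+2)\cos\alpha-\frac{(z+1)(dz+1)}{z}\Big)+q(dz+1)\sin\alpha=0. \tag{4}$$

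Let $\mathbf H$ be the quotient matrix of a plain layer, where $d=1$. In the limit $\alpha=0$, its eigenvalues are $z_0$, $1$ and $1/z_0$, with $z_0+1/z_0=p+2$ and $0<z_0<1$.

For small $\alpha$, the middle root stays real, and the large bracket in (4) is close to $p>0$ there. Since $q\sin\alpha<0$, this root exceeds $1$. Hence $\mathbf H$ has one eigenvalue $z_-$ inside the unit circle and two outside.

*Step 2 (Passing a fork).* Let $\mathbf P$ be the product of the $2r_0+1$ quotient matrices around an interior multiple of $m$. Let $\mathbf v$ and $\mathbf f$ be right and left eigenvectors of $\mathbf H$ for $z_-$.

At $\alpha=0$, the real part of (3) reads $(p+d+1)\rho_i=d\rho_{i+1}+\rho_{i-1}$. We may take $\mathbf v=(1,z_0,\ast)^{\mathsf T}$ and $\mathbf f=(1,-z_0,0)^{\mathsf T}$. The inverse of the step with $d=2$ sends $\mathbf v$ to $(p+3-2z_0,1,\ast)^{\mathsf T}$. Therefore

$$\mathbf f^{\mathsf T}\mathbf P^{-1}\mathbf v=z_0^{-2r_0}(p+3-3z_0)>0 .$$

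By continuity, this number is nonzero for small $\alpha$. Fix such an $\alpha$, and normalize $\mathbf f^{\mathsf T}\mathbf v=1$.

With $m'=m-2r_0-1$, Step 1 gives

$$(\mathbf P\mathbf H^{m'})^{-1}=z_-^{-m'}\mathbf v\mathbf f^{\mathsf T}\mathbf P^{-1}+o(1)\qquad(m\to\infty).$$

By the determinant formula for a rank-one update,

$$z_-^{m'}\det\big(z\mathbf I-(\mathbf P\mathbf H^{m'})^{-1}\big)\to-z^2\,\mathbf f^{\mathsf T}\mathbf P^{-1}\mathbf v$$

locally uniformly in $z$. By Hurwitz's theorem, two eigenvalues of the inverse tend to zero. Thus, for large $m$, the matrix $\mathbf P\mathbf H^{m'}$ has two eigenvalues outside the unit circle.

*Step 3 (An approximate mode).* Let $\mathbf M(s)$ be the $4\times4$ map over one period, from $\mathbf z_{r_0+1}$ to $\mathbf z_{m+r_0+1}$. The eigenvalues of $\mathbf M(0)$ are $1$ and those of $\mathbf P\mathbf H^{m'}$.

Put $\beta=2^{\vartheta-1/2}<1$. By continuity, there is $\nu>0$ such that $\mathbf M(s)$ has at least three eigenvalues of modulus greater than $\beta$ whenever $|s|\le\nu$. Let $U$ be the sum of their generalized eigenspaces.

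Propagate $\mathbf z_{(n-1)m+r_0+1}$ forward to the last layer. The equation of that layer imposes two linear conditions on it. Since $\dim U\ge3$, some unit vector in $U$ satisfies both. Propagating this vector backward gives a perturbation $\mathbf x$ that solves every equation outside layer $0$ and has $\|\mathbf z_1\|\lesssim\beta^{-n}$.

If layer $0$ has $N_0$ buses, then $\|\mathbf A(s)\mathbf x\|\lesssim\sqrt{N_0}\,\beta^{-n}$. The two layers that carry the unit vector have at least $2^{n-1}N_0$ buses each. Hence

$$\|\mathbf A(s)\mathbf x\|/\|\mathbf x\|\lesssim(\sqrt2\beta)^{-n}=2^{-\vartheta n}.\qquad∎$$

### B. The Uniform R/X Condition

A designer could try to escape Proposition 1 by tuning each device to the nearby lines, forks and flows. The next definition allows this.

**Definition 3.** A *design rule* of radius $r_0\ge1$ assigns to each bus a clock-free device that sustains the given steady state. The device is determined by the graph, line types and phasors in $B_{r_0}(k)$, with the phasors taken up to a common rotation. The rule is *admissible* if, at the flat profile $\bar V\equiv1$, the sensitivity $\gamma_k$ is continuous in the phasors and the device is *voltage-supporting*, meaning that $\operatorname{Re}(\gamma_kZ_e)>0$ for every incident line.

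**Remark 2.** The opposite strict inequality generally causes instability. On a flat path of identical devices and lines, $\det\mathbf A$ is the product of $\det\big(\mathbf T(s)+\ell(sL_e\mathbf I+[Z_e])^{-1}\big)$ over the Laplacian eigenvalues $\ell$. At $s=0$, this factor is $\ell(\ell+\operatorname{Re}(\gamma Z_e))/|Z_e|^2$. If $\operatorname{Re}(\gamma Z_e)<0$, some factor is negative on a long path. That factor has a positive real zero whenever $\mathbf T$ has no positive real poles and is dominated at infinity by a shunt capacitor.

**Proposition 2 (Necessity and sufficiency).** Fix a finite set of line types and $\Delta\ge6$. Given a design rule, let $\mathcal F(\varepsilon)$ be the family of all networks with these line types, degree at most $\Delta$ and loading at most $\varepsilon$.

1. Suppose that two types have different ratios $R_e/L_e$. For every admissible rule and every $\varepsilon>0$, there is $\nu>0$ such that $\mathcal F(\varepsilon)$ has no compositional certificate, of any radius, at any $s$ with $|s|\le\nu$.
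2. Suppose that all ratios agree. There is an admissible rule for which $\mathcal F(\frac12)$ has a neutral certificate of radius one at every $s\ne0$ with $\operatorname{Re}s\ge0$.

*Proof of 1).* We build layered networks whose hardware looks the same from every bus. Use one of the two types for the lines of $\mathcal T_n$, and take four copies of this tree. Corresponding buses form groups of four, and each group has three perfect matchings.

Within each group, add matchings of the first type until every bus has three lines of that type. Then add all three matchings in the second type. Every finite connected multigraph has finite connected covers of arbitrarily large girth, because free groups are residually finite. Take a cover of girth greater than $2r_0+1$, and lift the layers and phasors. The result is a layered network of degree six.

Apart from its phasors, every ball of radius $r_0$ is the same tree, with three lines of each type at each inner vertex. This tree does not depend on which type was used first. At the flat profile, the rule therefore selects a single sensitivity $\gamma$. For $\alpha\ne0$, the relative phasors in a ball depend only on the position of its layer. Hence Assumption 1 holds.

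Both impedances satisfy $\operatorname{Re}(\gamma Z_e)>0$. Their arguments differ, so at least one has $\operatorname{Im}(\gamma Z_e)\ne0$. Use that type first. Apply Proposition 1 with $|\alpha|\le\varepsilon$ and $\alpha/\pi$ rational.

The resulting subfamily of $\mathcal F(\varepsilon)$ has finitely many phasors and devices, and hence finitely many data of each radius. Its smallest singular values tend to zero for $|s|\le\nu$. Lemma 1 excludes a certificate. ∎

*Proof of 2).* Let $\kappa=Z_e/|Z_e|$, which is common to all lines. Following the rotation of powers used in [2], [3], choose

$$\dot V_k=\Big(j\bar\omega+\eta\kappa\,(V_k^*I_k-\bar V_k^*\bar I_k)-\eta\mu\ln\frac{|V_k|}{|\bar V_k|}\Big)V_k,\qquad\eta,\mu>0.$$

Then $[\kappa]\mathbf T_k(s)\mathbf x_k=s\mathbf x_k/\eta+\mu\rho_k\mathbf e_1$. Thus $\gamma_kZ_e=\mu|Z_e|$, and the rule is admissible. Put

$$\tilde{\mathbf g}_{kl}=[\kappa]\mathbf g_{kl},\qquad h_k=|\rho_k|^2+(\operatorname{Re}s+|s|^2)\|\mathbf x_k\|^2 .$$

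**Lemma 2.** There are $c_1,c_2>0$, depending only on the line types and $\bar\omega$, such that for loading at most $\frac12$ and $\operatorname{Re}s\ge0$,

$$\operatorname{Re}\{\mathbf x_k^*\tilde{\mathbf g}_{kl}+\mathbf x_l^*\tilde{\mathbf g}_{lk}\}+c_1(h_k+h_l)\ge c_2\|\tilde{\mathbf g}_{kl}\|^2 .$$

Appendix A proves the lemma. Define

$$Q_k=\sum_{l\sim k}\Big(\operatorname{Re}\{\mathbf x_l^*\tilde{\mathbf g}_{lk}-\mathbf x_k^*\tilde{\mathbf g}_{kl}\}+c_1(h_l-h_k)\Big).$$

The summands are antisymmetric in $k$ and $l$, so $\sum_kQ_k\equiv0$.

On a local solution, $\sum_l\tilde{\mathbf g}_{kl}=-s\mathbf x_k/\eta-\mu\rho_k\mathbf e_1$. This vector has norm at least $|s|\,\|\mathbf x_k\|/\eta$. Lemma 2 and the Cauchy–Schwarz inequality give

$$Q_k\ge\Big(\frac{c_2|s|^2}{\Delta\eta^2}+\frac{2\operatorname{Re}s}{\eta}\Big)\|\mathbf x_k\|^2+2\mu|\rho_k|^2-2c_1\Delta h_k .$$

For $\mu>c_1\Delta$ and a small $\eta$ independent of $s$, this proves (C1). ∎

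## IV. Orbital Stability Without Rotor-Angle Feedback

This section shows that the obstruction can occur in stable networks. We prove their stability with weights that depend on the whole power flow.

### A. Balance Weighted by Loss Factors

Given nonzero complex numbers $w_k$, define

$$a_{kl}=\frac{w_k\bar V_k^*\bar V_l}{Z_e},\qquad f_{kl}=a_{kl}-a_{lk},\qquad b_k=w_k\Big(\gamma_k+2\sum_{l\sim k}\bar S_{kl}\Big).$$

Let $\mathbf B(s)=\operatorname{diag}([w_k])\mathbf A(s)$. For real perturbations, put $x_k=\rho_k+j\phi_k$. By (2), row $k$ of $\mathbf B(0)\mathbf x$ is

$$b_k\rho_k+\sum_{l\sim k}a_{kl}(x_k-x_l). \tag{5}$$

We call the $w_k$ *loss factors* if

$$\sum_{l\sim k}f_{kl}=-j\operatorname{Im}b_k\quad\text{for all }k. \tag{6}$$

Equivalently, the imaginary parts of (5) sum to zero for every perturbation. The $w_k$ then give the rates at which power at one bus can replace power at another without a change of frequency. Also put

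$$\bar a_e=\tfrac12\operatorname{Re}(a_{kl}+a_{lk}),\qquad \mathcal D_k=\sum_l\mathbf e_2^{\mathsf T}\mathbf B_{kl}'(0)\mathbf e_2,$$

where the last sum includes $l=k$.

**Proposition 3 (Low-frequency test).** For every $K\ge1$ there is $\nu\in(0,1/K)$ with the following property. Consider a network of clock-free devices with degree at most $K$, whose blocks $\mathbf A_{kl}(s)$ are analytic and bounded by $K$ for $|s|\le1/K$. Suppose that it has loss factors such that, for every bus $k$ and incident line $e=kl$,

$$|w_l|\le K|w_k|,\qquad\bar a_e\ge\frac{|w_k|}K,\qquad|\operatorname{Re}f_{kl}|\le\nu|w_k|, \tag{7}$$

$$\operatorname{Re}b_k-\sum_{l\sim k}\frac{(\operatorname{Im}f_{kl})^2}{\bar a_{kl}}\ge\frac{|w_k|}K,\qquad\mathcal D_k\ge\frac{|w_k|}K. \tag{8}$$

Then the only zero of $\det\mathbf A$ in $\{|s|\le\nu,\ \operatorname{Re}s\ge0\}$ is a simple zero at the origin.

*Proof.* Implied constants depend only on $K$. Define

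$$\mathcal X^2=\sum_k|w_k|\,\|\mathbf x_k\|^2,\qquad\mathcal E^2=\sum_k|w_k|\Big(|\rho_k|^2+\sum_{l\sim k}|\phi_k-\phi_l|^2\Big).$$

*Step 1 (Static balance).* For real $\mathbf x$, multiply (5) by $x_k^*$, take real parts, and sum. Bus $k$ contributes $\operatorname{Re}b_k\,\rho_k^2+\operatorname{Im}b_k\,\rho_k\phi_k$. The line $e=kl$ contributes

$$\begin{aligned}&\bar a_e|x_k-x_l|^2-\operatorname{Im}f_{kl}\,(\rho_k+\rho_l)(\phi_k-\phi_l)\\&\quad+\tfrac12\operatorname{Re}f_{kl}\,(|x_k|^2-|x_l|^2)+\operatorname{Im}f_{kl}\,(\rho_k\phi_k-\rho_l\phi_l).\end{aligned}$$

By (6), the terms in the second row and the terms $\operatorname{Im}b_k\,\rho_k\phi_k$ sum to zero. The remaining cross term has modulus at most

$$\tfrac12\bar a_e(\phi_k-\phi_l)^2+(\operatorname{Im}f_{kl})^2(\rho_k^2+\rho_l^2)/\bar a_e .$$

Now use (7) and (8). Applying the result to the real and imaginary parts of a complex $\mathbf x$ gives

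$$\operatorname{Re}\{\mathbf x^*\mathbf B(0)\mathbf x\}\gtrsim\mathcal E^2. \tag{9}$$

*Step 2 (Phase balance).* By (6), the second component of (5) is

$$\sum_{l\sim k}\big(\operatorname{Im}a_{lk}\,\rho_k-\operatorname{Im}a_{kl}\,\rho_l+\operatorname{Re}a_{kl}\,(\phi_k-\phi_l)\big).$$

Let $\mathbf x^\phi$ have entries $\phi_k\mathbf e_2$. The contribution of the line $kl$ to $(\mathbf x^\phi)^*\mathbf B(0)\mathbf x$ is

$$(\phi_k-\phi_l)^*\big(\operatorname{Im}a_{lk}\,\rho_k-\operatorname{Im}a_{kl}\,\rho_l+\operatorname{Re}a_{lk}\,(\phi_k-\phi_l)\big)+\operatorname{Re}f_{kl}\,\phi_k^*(\phi_k-\phi_l).$$

Since $|a_{kl}|\le K|w_k|$, it follows that

$$|(\mathbf x^\phi)^*\mathbf B(0)\mathbf x|\lesssim\mathcal E^2+\nu\mathcal E\mathcal X. \tag{10}$$

*Step 3 (Dynamics).* Expand $\mathbf B(s)$ at zero. In row $k$, write $\mathbf x_l=\phi_k\mathbf e_2+O(|\rho_l|+|\phi_l-\phi_k|)$. For $\mathbf y=\mathbf x$ or $\mathbf y=\mathbf x^\phi$, and $|s|\le1/(2K)$, this gives

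$$\mathbf y^*(\mathbf B(s)-\mathbf B(0))\mathbf x=s\sum_k\mathcal D_k|\phi_k|^2+O\big(|s|\mathcal E\mathcal X+|s|^2\mathcal X^2\big). \tag{11}$$

Suppose that $\mathbf A(s)\mathbf x=0$, with $|s|\le\nu$ and $\operatorname{Re}s\ge0$. By (9) and the real part of (11),

$$\mathcal E^2\lesssim|s|\mathcal E\mathcal X+|s|^2\mathcal X^2,$$

so $\mathcal E\lesssim|s|\mathcal X$. For small $\nu$, we then have $\sum_k\mathcal D_k|\phi_k|^2\ge(\mathcal X^2-\mathcal E^2)/K\ge\mathcal X^2/(2K)$.

Next, (10) and (11) with $\mathbf y=\mathbf x^\phi$ give $|s|\mathcal X^2\lesssim\nu|s|\mathcal X^2$. For small $\nu$ and $s\ne0$, this forces $\mathbf x=0$.

At $s=0$, (9) and (6) show that the right and left kernels of $\mathbf B(0)$ are both spanned by $\mathbf r=(\mathbf e_2,\dots,\mathbf e_2)$. Since $\mathbf r^{\mathsf T}\mathbf B'(0)\mathbf r=\sum_k\mathcal D_k>0$, the zero is simple. ∎

### B. Machine Model and Assumptions

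Each bus now carries a shunt capacitance $C$, a load conductance $G$, and the SG of [1]:

$$\begin{aligned}J\dot\omega&=-D\omega+T_m+\operatorname{Re}\{I^*j\lambda e^{j\theta}\},&\dot\theta&=\omega,\\ L\dot I&=-RI-j\lambda\omega e^{j\theta}+V,&C\dot V&=-GV-I-\textstyle\sum_{l\sim k}I_{kl}.\end{aligned}$$

Here $I$ is the stator current. The parameters $(J,D,\lambda,R,L,G,C)$ are positive, and the constant torques are those that sustain the steady state.

Fix a *nominal bus*, whose SG feeds only its own shunt at $\bar V=1$. Put

$$Z_s=R+j\bar\omega L,\qquad E=1+Z_s(G+j\bar\omega C),\qquad\zeta=\bar\omega C/G.$$

Then $E$ is the phasor of the internal voltage, so $|E|=\lambda\bar\omega$ and $\arg E$ is the load angle.

**Assumption 2.** The nominal bus and each of the finitely many line types satisfy

$$\operatorname{Im}(EZ_s)>0,\qquad\operatorname{Im}(E^2Z_e)>0,\qquad D>D_0:=\lambda^2\sqrt{\frac{(1+9\zeta^2)\sqrt{1+\zeta^2}}{R\bar\omega L}} .$$

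The first two inequalities hold for every line if the load angle lies between $0$ and $45^\circ$.

Let $\mathcal J$ denote the Jacobian of the full system in the rotating frame. Let $\chi(s)$ be the monic characteristic polynomial of an SG with its terminal voltage held fixed. The next two lemmas are proved in Appendices B and C.

**Lemma 3.** Under Assumption 2, the nominal device is clock-free, with

$$\gamma=-jE^2/\operatorname{Im}(EZ_s),\qquad\chi(0)>0,\qquad(\det\mathbf T)'(0)>0. \tag{12}$$

Moreover, fix $\nu>0$ and a degree bound. The Jacobians $\mathcal J_0$ of networks of nominal buses with $\bar V\equiv1$ satisfy $\|(s\mathbf I-\mathcal J_0)^{-1}\|\lesssim1$ for $\operatorname{Re}s\ge0$ and $|s|\ge\nu$.

**Lemma 4.** Fix a degree bound, finitely many line types, and $\gamma$ with $\operatorname{Re}(\gamma Z_e)>0$ for each type. Consider a tree with loading at most $\varepsilon$ and $\gamma_k=\gamma+O(\varepsilon)$. For small $\varepsilon$, it has loss factors with

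$$\operatorname{Re}f_{kl}=0,\qquad\frac{w_k}{|w_k|}=\frac{\gamma^*}{|\gamma|}+O(\varepsilon),\qquad\frac{w_l}{w_k}=1+O(\varepsilon)\quad(l\sim k).$$

### C. Stable Networks With No Certificate

**Proposition 4 (Orbital stability).** Let Assumption 2 hold, and fix a degree bound $\Delta$. There is $\varepsilon>0$, independent of the number of buses, with the following property. Consider any tree of degree at most $\Delta$ with an SG and a shunt at every bus, all with parameters within $\varepsilon$ of the nominal ones. Every synchronous orbit of frequency $\bar\omega$ and loading at most $\varepsilon$ is asymptotically stable.

*Proof. Step 1 (Low frequencies).* By Kirchhoff's law, each machine operates within $O(\varepsilon)$ of the nominal point, up to rotation. Hence $\mathbf T_k=\mathbf T+O(\varepsilon)$ and $\chi_k\ne0$ on a fixed disk about zero.

By (12), $\operatorname{Re}(\gamma Z_e)=\operatorname{Im}(E^2Z_e)/\operatorname{Im}(EZ_s)>0$. The loss factors of Lemma 4 give, up to errors $O(\varepsilon)$,

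$$\frac{\bar a_e}{|w_k|}=\frac{\operatorname{Re}(\gamma Z_e)}{|\gamma||Z_e|^2},\quad\frac{f_{kl}}{|w_k|}=0,\quad\frac{\operatorname{Re}b_k}{|w_k|}=|\gamma|,\quad\frac{\mathcal D_k}{|w_k|}=\frac{(\det\mathbf T)'(0)}{|\gamma|}.$$

Thus Proposition 3 applies, with the same $K$ and $\nu$ for all small $\varepsilon$. We take $K$ large enough that $\chi_k\ne0$ for $|s|\le1/K$.

Eliminating the machine states and line currents gives

$$\det(s\mathbf I-\mathcal J)=\text{const}\cdot\det\mathbf A(s)\prod_k\chi_k(s)\prod_e\det(sL_e\mathbf I+[Z_e]).$$

So $\mathcal J$ has a simple zero eigenvalue and no other eigenvalue with $|s|\le\nu$ and $\operatorname{Re}s\ge0$.

*Step 2 (Other frequencies).* Express each bus in a frame aligned with $\bar V_k$, and each line in the frame of one of its ends. Then $\|\mathcal J-\mathcal J_0\|=O(\varepsilon)$, where $\mathcal J_0$ belongs to the nominal flat network on the same tree. For small $\varepsilon$, Lemma 3 and a Neumann series exclude eigenvalues with $|s|\ge\nu$ and $\operatorname{Re}s\ge0$.

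The orbit therefore has one simple Floquet multiplier equal to $1$, and all others lie inside the unit circle. By the Andronov–Vitt theorem, it is asymptotically stable. ∎

Now place the nominal SG, at its nominal operating point, on every bus of $\mathcal T_n$. Balance the line flows by choosing the shunts as

$$G_k+j\bar\omega C_k=G+j\bar\omega C-\sum_{l\sim k}\bar S_{kl}. \tag{13}$$

These conductances and capacitances are positive for small $\alpha$.

**Corollary 1.** Let Assumption 2 hold for a line type with $\operatorname{Re}(E^2Z)\ne0$. Take any sufficiently small $\alpha\in\pi\mathbb Q$ with $\alpha\operatorname{Re}(E^2Z)>0$, and then any sufficiently large $m$.

1. The synchronous orbit $\Gamma$ of every $\mathcal T_n$ is asymptotically stable.
2. On a fixed disk about $s=0$, the family $\{\mathcal T_n\}$ has no compositional certificate of any radius.
3. Suppose that a function $H$ is nonincreasing along trajectories near $\Gamma$ and satisfies $c_-\operatorname{dist}(\cdot,\Gamma)^2\le H\le c_+\operatorname{dist}(\cdot,\Gamma)^2$ there, with $c_->0$. Then $c_+/c_-\gtrsim N^{2\vartheta}$ for every $\vartheta\in(0,\frac12)$.

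*Proof.* Part 1 follows from Proposition 4. Assumption 1 holds with $r_0=0$, and (12) gives $\operatorname{Im}(\gamma Z)=-\operatorname{Re}(E^2Z)/\operatorname{Im}(EZ_s)$. Hence Proposition 1 and Lemma 1 give part 2.

For part 3, fix a small real $s>0$, and take the vector $\mathbf x$ from Step 3 of Proposition 1. Set it to zero at the root, and reverse its sign on one of the two subtrees. The root equation now holds by antisymmetry. The remaining residual is $O(\beta^{-n})$ and sits at the two neighbors of the root.

Complete $\mathbf x$ to a state vector $\mathbf y$ by solving the machine and line equations at $s$. Then $\mathbf y_0=(s\mathbf I-\mathcal J)\mathbf y$ satisfies $\|\mathbf y_0\|\lesssim N^{-\vartheta}\|\mathbf y\|$. Since $\mathbf y=\int_0^\infty e^{-st}e^{\mathcal Jt}\mathbf y_0\,dt$,

$$\sup_{t\ge0}\|e^{\mathcal Jt}\mathbf y_0\|\ge s\|\mathbf y\|\gtrsim N^\vartheta\|\mathbf y_0\|.$$

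This trajectory is odd under the exchange of the subtrees, whereas the tangent to $\Gamma$ is even. Its norm is therefore the linearized distance to $\Gamma$. Apply the bounds on $H$ over a finite time interval, and let the size of the initial perturbation tend to zero. ∎

**Remark 3.** The same argument applies to the storage functions of [1], which measure the distance to a point of $\Gamma$ with an auxiliary phase. It suffices to initialize that phase at the nearest point. Thus no phase dynamics can give such a storage function size-independent bounds on these trees once the rotor-angle feedback is removed.

## V. Numerical Examples

We evaluate the closed-form conditions for the machine in Table II of [1]. In per unit, it has $\bar\omega=1$, $J=3.53$, $D=19$, $R=0.0211$, $L=2.1$ and $\lambda=0.711$, and it exports the real power $G=0.2$. The solution of $|E|=\lambda\bar\omega$ with the smaller load angle gives the following values.

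| Quantity | Value |
|---|---|
| $C$ | $0.2065$ |
| $E$ | $0.5705+0.4244j$ |
| $E^2$ | $0.1454+0.4842j$ |
| $\operatorname{Im}(EZ_s)$ | $1.207$ |
| $D_0$ | $9.37$ |

The load angle is $36.6^\circ$, so Assumption 2 holds for every line type. The quantity $\operatorname{Re}(E^2Z)$ vanishes only when the line has $R/X\approx3.33$. Corollary 1 applies to every other line.

This machine also meets the shifted dissipativity condition of [1]. With the parameter $\sigma=R/L$, that condition reduces to $\mathcal K>0$ and $(D-\sigma J)R>\lambda^2/4$. Here $\mathcal K=0.033$ and $0.400>0.126$.

At moderate loading, long sections between forks are unnecessary. Take the ordinary binary tree $m=1$, with $Z=0.2+2j$, $\alpha=-\pi/16$ and the shunts (13). Interior buses have $p=0.206$ and $q=0.388$. With $d=2$, equation (4) becomes

$$4z^3-8.022z^2+5.162z-1=0 .$$

Its roots are $0.354$ and $0.826\pm0.155j$. The complex pair has modulus $0.840>1/\sqrt2$. Step 3 of Proposition 1 then gives $\sigma_{\min}(\mathbf A(s))\lesssim N^{-0.24}$ near $s=0$, so this family has no certificate there. We do not claim that its loading lies within the range of Proposition 4.

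## VI. Conclusion

For clock-free devices chosen by an admissible local rule, a common R/X ratio is exactly what permits compositional certificates on all lightly loaded networks with a degree bound of six or more. The failure of certificates need not signal instability. Weighting by loss factors proves orbital stability, without added feedback, for radial SG networks that have none.

The negative result relies on repeated branching and says nothing about families restricted to slowly growing graphs. We have not estimated the width of the band or the loading bound in Proposition 4. Extending that proposition to meshed networks requires control of their loss factors around cycles.

## Appendix

### A. Proof of Lemma 2

Write $\mathbf y=(\mathbf x_k,\mathbf x_l)$ and $(\tilde{\mathbf g}_{kl},\tilde{\mathbf g}_{lk})=\mathbf F(s)\mathbf y$. Since $R_e>0$, the first two derivatives of $\mathbf F$ are uniformly bounded on $\operatorname{Re}s\ge0$. Decompose $\mathbf y=\phi_k\mathbf r+\boldsymbol\xi$ with $\mathbf r=(\mathbf e_2,\mathbf e_2)$. Then $\|\boldsymbol\xi\|^2=|\rho_k|^2+|\rho_l|^2+|\phi_l-\phi_k|^2$.

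By (2), $\mathbf F(0)$ is the Hessian of $|V_k-V_l|^2/(2|Z_e|)$ in the coordinates $\mathbf y$. It is symmetric and annihilates $\mathbf r$. Its $\phi_l\phi_l$ entry is $\operatorname{Re}(\bar V_k^*\bar V_l)/|Z_e|\ge1/(8|Z_e|)$. Young's inequality gives, for some $c>0$,

$$\mathbf y^*\mathbf F(0)\mathbf y\ge c\|\boldsymbol\xi\|^2-O(|\rho_k|^2+|\rho_l|^2).$$

Because $\mathbf r^{\mathsf T}\mathbf F'(0)\mathbf r$ is real,

$$\operatorname{Re}\{\mathbf y^*(\mathbf F(s)-\mathbf F(0))\mathbf y\}=O\big((\operatorname{Re}s+|s|^2)\|\mathbf y\|^2+|s|\,\|\mathbf y\|\,\|\boldsymbol\xi\|\big).$$

Hence $\operatorname{Re}\{\mathbf y^*\mathbf F(s)\mathbf y\}\ge\frac c2\|\boldsymbol\xi\|^2-O(h_k+h_l)$. Finally, $\|\mathbf F(s)\mathbf y\|^2\lesssim\|\boldsymbol\xi\|^2+h_k+h_l$. These two estimates prove the lemma. ∎

### B. Proof of Lemma 3

*Step 1 (Elimination of the circuit).* Consider a network of nominal buses with $\bar V\equiv1$. Let $\mathbf Y(\sigma)$ be the stationary-frame admittance matrix seen from the internal voltages. It is symmetric, real-rational, strictly proper and stable. Put $\mathbf W(\sigma)=\sigma\mathbf Y(\sigma)$. For an isolated bus, $\mathbf Y(j\bar\omega)$ equals $Y_0=(1-1/E)/Z_s$.

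The internal voltage is $\lambda\frac d{dt}e^{j\theta}$. Linearizing the torque in the rotor-angle deviations $\boldsymbol\delta$ therefore gives

$$\big(Js^2+Ds+s\,\mathbf D_{\rm em}(s)+\mathbf K_0\big)\boldsymbol\delta=0, \tag{14}$$

where

$$\mathbf K_0=\lambda^2\operatorname{Re}\{j\bar\omega(\mathbf Y(j\bar\omega)-Y_0\mathbf I)\},\qquad\mathbf D_{\rm em}(s)=\frac{\lambda^2}2\sum_\pm\frac{\mathbf W(s\pm j\bar\omega)-\mathbf W(\pm j\bar\omega)}s .$$

*Step 2 (Synchronizing torque).* Let $\boldsymbol\Lambda$ be the graph Laplacian with weights $1/Z_e$. Internal voltages $\mathbf u$ of frequency $\bar\omega$ produce bus voltages $\mathbf v$ with

$$\mathbf u=E\mathbf v+Z_s\boldsymbol\Lambda\mathbf v,\qquad(\mathbf Y(j\bar\omega)-Y_0\mathbf I)\mathbf u=\boldsymbol\Lambda\mathbf v/E .$$

For real $\mathbf u$, it follows that

$$\frac{|E|^2}{\lambda^2\bar\omega}\mathbf u^{\mathsf T}\mathbf K_0\mathbf u=\sum_{e=kl}\frac{\operatorname{Im}(E^2Z_e)}{|Z_e|^2}|v_k-v_l|^2+\operatorname{Im}(EZ_s)\|\boldsymbol\Lambda\mathbf v\|^2 .$$

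Thus the real symmetric matrix $\mathbf K_0$ is positive semidefinite.

*Step 3 (Electromagnetic damping).* We show that $\operatorname{He}\mathbf D_{\rm em}\succeq-D_0\mathbf I$ on $\operatorname{Re}s\ge0$. By the minimum principle for bounded harmonic functions, it suffices to take $s=j\Omega\ne0$. For $|\Omega|\ge\bar\omega$, passivity gives

$$\operatorname{He}\mathbf D_{\rm em}(j\Omega)=\frac{\lambda^2}2\sum_\pm\Big(1\pm\frac{\bar\omega}\Omega\Big)\operatorname{He}\mathbf Y(j\Omega\pm j\bar\omega)\succeq0 .$$

For $|\Omega|\le\bar\omega$, put $\sigma_0=\pm j\bar\omega$ and $\sigma=\sigma_0+j\Omega$. Drive the circuit by $\mathbf u$ at $\sigma$, and separately by $\mathbf u^0$ at $\sigma_0$. Tellegen's theorem gives

$$(\mathbf u^0)^{\mathsf T}\,\frac{\mathbf W(\sigma)-\mathbf W(\sigma_0)}{\sigma-\sigma_0}\,\mathbf u=\sum_bR_b\,i_bi_b^0+\big(G+C(\sigma+\sigma_0)\big)\sum_kv_kv_k^0,$$

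where $b$ runs over the stators and lines. We also have

$$\sum_bR_b|i_b|^2+G\|\mathbf v\|^2=\operatorname{Re}\{\mathbf u^*\mathbf Y(\sigma)\mathbf u\},$$

and likewise at $\sigma_0$. Since $|\sigma+\sigma_0|\le3\bar\omega$, the Cauchy–Schwarz inequality bounds the norm of the difference quotient by

$$\big((1+9\zeta^2)\,\|\mathbf Y(\sigma)\|\,\|\mathbf Y(\sigma_0)\|\big)^{1/2}.$$

The stator currents $\mathbf i$ satisfy $R\|\mathbf i\|^2\le\|\mathbf i\|\,\|\mathbf u\|$, so $\|\mathbf Y(\sigma)\|\le1/R$. At $j\bar\omega$, the complex power balance is

$$\mathbf i^*\mathbf u=Z_s\|\mathbf i\|^2+\sum_eZ_e|i_e|^2+G(1-j\zeta)\|\mathbf v\|^2 .$$

Multiplying by $1+j\zeta$ and taking imaginary parts gives $\|\mathbf Y(\pm j\bar\omega)\|\le\sqrt{1+\zeta^2}/(\bar\omega L)$. Hence $\|\mathbf D_{\rm em}(j\Omega)\|\le D_0$, as required.

*Step 4 (Resolvent bound).* For $\operatorname{Re}s\ge0$ and $s\ne0$, the matrix in (14), divided by $s$, has Hermitian part at least $(D-D_0)\mathbf I$. The inverse of that matrix is therefore bounded by $1/((D-D_0)|s|)$.

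The stored energy of the undriven circuit decays at a rate independent of its size. Its resolvent is thus uniformly bounded on $\operatorname{Re}s\ge0$. Block inversion now bounds $(s\mathbf I-\mathcal J_0)^{-1}$ on bounded parts of $\{\operatorname{Re}s\ge0,\ |s|\ge\nu\}$. For large $|s|$, use $\|\mathcal J_0\|\lesssim1$.

*Step 5 (The nominal device).* Repeat Step 1 with $1/(R+L\sigma)$ in place of $\mathbf Y$, keeping $Y_0$. This shows that $\chi(0)$ is a positive multiple of $\operatorname{Re}\{j/(EZ_s)\}>0$. In particular, $\mathbf T$ has no pole at zero.

For an isolated bus, $\mathbf K_0=0$. Hence $\chi(s)\det\mathbf T(s)$ is a positive constant times

$$s\,(Js+D+D_{\rm em}(s))\,\chi_{\rm el}(s),$$

where $\chi_{\rm el}$ is the monic Hurwitz polynomial of the circuit. It follows that $(\det\mathbf T)'(0)>0$.

Finally, consider a static perturbation, and put $\xi=\rho+j(\phi-\delta)$. To first order, the device draws the current $E\xi/Z_s$, and constant torque requires $\operatorname{Re}\{E^*\xi/Z_s\}=0$. Since $\operatorname{Re}\xi=\rho$, we obtain $\xi=-jEZ_s\rho/\operatorname{Im}(EZ_s)$. The current is thus $\gamma\rho$, with $\gamma$ as in (12), and it does not depend on $\phi$. ∎

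### C. Proof of Lemma 4

Write

$$\frac{\gamma^*}{|\gamma|}\frac{\bar V_k^*\bar V_l}{Z_e}=c_ee^{j\psi_{kl}},\qquad c_e>0.$$

For small $\varepsilon$, the angles $\psi_{kl}$ lie in a fixed compact subset of $(-\pi/2,\pi/2)$, and $\psi_{kl}-\psi_{lk}=O(\varepsilon)$.

We seek $w_k=|w_k|e^{jy_k}\gamma^*/|\gamma|$ with small real $y_k$. Given $\mathbf y$, define the moduli along the tree by

$$|w_k|\cos(y_k+\psi_{kl})=|w_l|\cos(y_l+\psi_{lk}). \tag{15}$$

This makes $\operatorname{Re}f_{kl}=0$. The rest of (6), divided by $|w_k|$, is the equation $F_k(\mathbf y)=0$, where $F_k$ is continuous and

$$F_k(\mathbf y)=|\gamma|\sin y_k+O(\varepsilon)+\sum_{l\sim k}c_e\frac{\sin(y_k-y_l+\psi_{kl}-\psi_{lk})}{\cos(y_l+\psi_{lk})}.$$

Consider the cube $|y_k|\le c_0\varepsilon$. On the face $y_k=c_0\varepsilon$, we have $y_k-y_l\ge0$, and so

$$F_k\ge|\gamma|\sin(c_0\varepsilon)-O(\varepsilon).$$

The implied constant is independent of $c_0$ as long as $c_0\varepsilon$ is small. Choose $c_0$ large and then $\varepsilon$ small. Then $F_k>0$ on this face, and likewise $F_k<0$ on the opposite face.

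By the Poincaré–Miranda theorem [15], a continuous map with these signs on the faces of a cube has a zero in it. The stated estimates follow from $|y_k|\le c_0\varepsilon$ and (15). ∎
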